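# How far the Bayesian equivalence of deep and recurrent networks extends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep and recurrent networks that are read out at the last layer or time step make identical Bayesian predictions at infinite width. We determine how accurate this equivalence is at width $n$, and where it ends. We fix the depth and finitely many inputs, and assume Gaussian priors, a Lipschitz activation and Gaussian label noise. The load $N$, defined as the number of outputs plus the squared norm of the labels, may grow with $n$. The total variation distance between the two predictive distributions, in the worst case over labels, is always $O(N^{3/2}/n)$. For ReLU networks with a nonzero input at the first step only and at least two recurrent steps, this order is attained and the equivalence ends at $N\asymp n^{2/3}$. If the activation is odd and the inputs and biases are uncorrelated across time, the leading term cancels. The distance is then $O(N^{3/2}/n^2)$ for $N$ up to a small multiple of $n$, and so $O(n^{-2})$ for fixed data. In this case, for erf, tanh and linear activations, with a nonzero initial input and at least two recurrent steps, the bound is sharp and the distance tends to one at a larger multiple of $n$.

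## 1 Introduction

The theory of wide neural networks makes it possible to ask precisely what an architecture contributes to learning. Under a Gaussian prior, the output of a deep feedforward network (DNN) converges to a Gaussian process as the width $n$ grows [1–3]. The same holds for a recurrent network (RNN), which applies one weight matrix at every step [4].

Segadlo et al. [5] compared the two limits within one field theory; see [6] for a related result on Boolean functions. Their main result is that the kernels coincide when the readout uses a single layer or time step. The Bayesian predictions then coincide as well [5, 7]. This statement concerns $n=\infty$, fixed labels and a fixed number of outputs. They also computed kernel fluctuations of order $1/n$, which in general depend on the architecture.

Later work has gone in two directions. Agazzi, Mosig García and Trevisan [8] proved that the prior of a network with shared weights is within Wasserstein distance $O(n^{-1/2})$ of its Gaussian limit, at fixed output dimension. For DNNs the corresponding rate is $1/n$ [9, 10]. Bauer et al. [11] considered the feature-learning scaling, which in our normalization means labels of size $\sqrt n$. From a formal saddle-point theory they predicted that the two kernels coincide below a critical signal strength and differ above it. They analysed this transition for linear activations and reported that it persists for nonlinear ones.

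These results leave open how close the two finite networks are to each other. A comparison through the Gaussian process cannot be more accurate than that approximation, and it says nothing once the kernel adapts to the labels.

We here compare the two posteriors directly, at fixed depth, on finitely many fixed inputs, and with Gaussian label noise. The labels $Y$ and the number of outputs $n_{\rm out}$ enter through the load $N=n_{\rm out}+|Y|^2$. Theorem 4 gives the following orders for the total variation distance between the predictive distributions, in the worst case over labels. The table assumes a nonzero training input, inputs at the first step only, at least two recurrent steps, and $N$ above a constant.

| Network | Distance between RNN and DNN | Equivalence ends at |
|---|---|---|
| ReLU; or erf, tanh, linear with a static bias in the RNN | $\min\{1,N^{3/2}/n\}$ | $N\asymp n^{2/3}$ |
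| erf, tanh, linear without a static bias | $N^{3/2}/n^2$ for $N\le\varepsilon n$ | $N\asymp n$ |

In the second row each network is at distance of order $\min\{1,N^{3/2}/n\}$ from the Gaussian process. For fixed data, the setting of [5], the entire $1/n$ correction to the predictive distribution is therefore common to both architectures. For $n^{2/3}\ll N\le\varepsilon n$, the two predictions still merge although the Gaussian process can fail completely. At $N\asymp n$ we obtain a proof that both phases predicted in [11] occur, for a class of nonlinear activations.

## 2 Theoretical background

### 2.1 Network architectures and parameter priors

There are $P$ inputs or input sequences, indexed by $\alpha$. The first $p\ge1$ are used for training. The pre-activations $h_\alpha^{(a)}\in\mathbb R^n$ and the labels $y_\alpha\in\mathbb R^{n_{\rm out}}$ are
$$
\begin{aligned}
h_\alpha^{(0)}&=u_\alpha^{(0)},\qquad h_\alpha^{(a)}=W^{(a)}\phi(h_\alpha^{(a-1)})+u_\alpha^{(a)}\quad(1\le a\le A),\\
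y_\alpha&=W^{\rm out}\phi(h_\alpha^{(A)})+\xi^{\rm out}+\text{noise}.
\end{aligned}\tag{1}
$$
The activation $\phi$ is Lipschitz and acts entrywise. The entries of $W^{(a)}$, $W^{\rm out}$, $\xi^{\rm out}$ and the noise are independent centered Gaussians. Their variances are $g^2/n$, $g_{\rm out}^2/n$, $\sigma_{\rm out}^2$ and $\kappa$, with $g,g_{\rm out},\kappa>0$. The matrices $W^{(a)}$ are independent in the DNN and equal in the RNN. As in [5], this is recorded by the mask
$$
M_{a,b}=1\quad\text{(RNN)},\qquad M_{a,b}=\delta_{a,b}\quad\text{(DNN)}.
$$
For a matrix $X$ with $P\times P$ blocks $X^{(a,b)}$, $0\le a,b\le A$, the matrix $M\circ X$ has blocks $M_{a,b}X^{(a,b)}$.

The drive $u$ collects inputs and biases. It is independent of the other random variables and independent across neurons, with law $\mathcal N(0,M\circ B)$ for each neuron. Any positive semidefinite $B$ is allowed. The model of [5] has
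$$
B^{(a,b)}_{\alpha\beta}=\sigma^2+\frac{g_0^2}{n_{\rm in}}\,x_\alpha^{(a)}\cdot x_\beta^{(b)}.
$$
If the biases of the RNN are redrawn at each step, $\sigma^2$ is replaced by $\sigma^2\delta_{a,b}$.

Norms and inner products are Euclidean or Frobenius. Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on $\phi,A,P,B$ and the variance parameters. They never depend on $n$, $n_{\rm out}$ or the labels. The constant $c>0$ may change from line to line, and $n$ is sufficiently large.

### 2.2 Bayesian supervised learning

The hidden layers affect the output through the overlaps
$$
(G_n)^{(a,b)}_{\alpha\beta}=M_{a,b}\,\frac1n\,\phi(h_\alpha^{(a)})\cdot\phi(h_\beta^{(b)}).
$$
Given $G_n=G$, the output channels are independent with law $\mathcal N(0,K+\kappa)$, where $K_{\alpha\beta}=\sigma_{\rm out}^2+g_{\rm out}^2G^{(A,A)}_{\alpha\beta}$ and $\kappa$ stands for $\kappa$ times the identity. Write $K_p$ for the leading $p\times p$ block of $K$, $K_{p\cdot}$ for its first $p$ rows, and $R=(K_p+\kappa)^{-1}$.

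Up to a constant, the training labels $Y\in\mathbb R^{n_{\rm out}\times p}$ have negative log-likelihood
$$
\ell(G)=\frac{n_{\rm out}}2\log\det(1+K_p/\kappa)+\frac12\operatorname{tr}(YRY^{\mathsf T})\ \ge0 .\tag{2}
$$
Let $Y^*\in\mathbb R^{n_{\rm out}\times P}$ be new labels at all $P$ inputs, with fresh noise. Given $G$ and $Y$, their law $\Pi_G$ is Gaussian with mean $YRK_{p\cdot}$. The rows are independent, with covariance $K+\kappa-K_{p\cdot}^{\mathsf T}RK_{p\cdot}\succeq\kappa$. The predictive distribution is
$$
\Pi=\frac{\mathbb E[e^{-\ell(G_n)}\,\Pi_{G_n}]}{\mathbb E[e^{-\ell(G_n)}]},
$$
and we call the denominator the evidence. Our object of study is
$$
\delta_n(N)=\sup\big\{\|\Pi_{\rm RNN}-\Pi_{\rm DNN}\|_{\rm TV}:\ n_{\rm out}+|Y|^2\le N\big\},\qquad N\ge1,\tag{3}
$$
where $\|\Pi-\Pi'\|_{\rm TV}=\sup_\Omega|\Pi(\Omega)-\Pi'(\Omega)|$. It is nondecreasing in $N$.

For an event $\Omega$ put $Q(G)=\Pi_G(\Omega)$. On bounded sets of positive semidefinite $G$, uniformly in $\Omega$,
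$$
|\nabla^k\ell|\lesssim N\quad(0\le k\le3),\qquad|\nabla Q|\lesssim\sqrt N,\qquad|\nabla^2Q|\lesssim N.\tag{4}
$$
The bounds on $Q$ follow by differentiating the Gaussian density. The first derivative of its logarithm has mean zero and variance $O(n_{\rm out}+|Y|^2)$. The second has expected absolute value of the same order.

## 3 Unified saddle-point theory for RNNs and DNNs

This section applies to either architecture.

### 3.1 Auxiliary variables

For a single neuron with trajectory $h\in\mathbb R^{(A+1)P}$, set $T(h)=M\circ\phi(h)\phi(h)^{\mathsf T}$. For positive semidefinite $G=M\circ G$, define
$$
C(G)^{(a,b)}=M_{a,b}B^{(a,b)}+\mathbf 1_{a,b\ge1}\,g^2G^{(a-1,b-1)}.
$$
With expectations over $h\sim\mathcal N(0,C(G))$, let
$$
\Psi(G)=\mathbb E\,T,\qquad\mathcal W(\theta|G)=\log\mathbb E\,e^{\langle\theta,T\rangle},\qquad I(G)=\sup_\theta\big[\langle\theta,G\rangle-\mathcal W(\theta|G)\big].\tag{5}
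$$
The bracket corresponds, up to sign, to the auxiliary action per neuron in [5].

The mean-field equation $\bar G=\Psi(\bar G)$ is a recursion in $\max(a,b)$, so it has a unique solution. The diagonal blocks of $\Psi(G)$ depend only on the diagonal blocks of $G$. Hence $\Pi_{\rm GP}:=\Pi_{\bar G}$ is the same for both architectures, which is the equivalence found in [5]. A bar will denote evaluation at $\bar G$.

**Proposition 1.** *The overlaps $G_n$ satisfy a large deviation principle with speed $n$ and good rate function $I$. The only zero of $I$ is $\bar G$.*

We use this as a tool, and include a proof in Appendix 6.1.

### 3.2 Saddle-point approximation

A comparison at order $n^{-2}$ also requires the prefactor. Let $\mathcal A=\bar G+V$ be the smallest affine space that contains $T(h)$ almost surely for $h\sim\mathcal N(0,\bar C)$. Let $d=\dim V$, and let $\Sigma$ be the covariance of $T(h)$, which is positive definite on $V$. From now on derivatives are taken along $V$.

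**Proposition 2.** *Almost surely $G_n\in\mathcal A$. Every $G\in\mathcal A$ near $\bar G$ is positive semidefinite, and the following hold there.*

*(i) The range of $C(G)$ is constant. The map $\Psi$ is smooth with values in $\mathcal A$, and its derivative $L$ at $\bar G$ is nilpotent. The function $\mathcal W$ is smooth for small $\theta\in V$.*

*(ii) The supremum in (5) is attained at a smooth $\theta(G)\in V$. We have $\nabla I(\bar G)=0$ and*
$$
\begin{gathered}
\theta(G)=\Sigma^{-1}(1-L)(G-\bar G)+O(|G-\bar G|^2),\\
\nabla^2I(\bar G)^{-1}=\Delta:=(1-L)^{-1}\Sigma(1-L)^{-\mathsf T}.
\end{gathered}\tag{6}
$$

*(iii) For every sufficiently small open neighbourhood $U$ of $\bar G$ in $\mathcal A$, the law of $G_n$ is the sum of a measure of mass $O(e^{-cn})$ and a measure on $U$ with density*
$$
n^{d/2}\exp\big[-nI(G)+\zeta(G)+\zeta_1(G)/n\big]\,\big(1+O(n^{-2})\big).\tag{7}
$$
*The error is uniform, $\zeta_1$ is smooth, and $\zeta(G)=-\frac12\log\det\big(2\pi\nabla_\theta^2\mathcal W(\theta(G)|G)\big)$.*

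The proof is in Appendix 6.2. It does not require any kernel to be invertible. In particular $\sqrt n\,(G_n-\bar G)$ converges in law to $\mathcal N(0,\Delta)$, and $\Delta/n$ corresponds to the propagator $\Delta_{11}$ of [5].

### 3.3 Posterior of the auxiliary variables

Let $U$ be a small ball around $\bar G$. Let $\mu$ be the probability measure on $U$ with density proportional to $e^{-\Phi}$, where
$$
\Phi=nI+\ell-\zeta-\zeta_1/n .
$$
Write $G_Y$ for its mean, and put $\eta=1/n+N^2/n^2$.

**Lemma 3.** *There is $\varepsilon>0$ such that, for $n_{\rm out}+|Y|^2\le N\le\varepsilon n$, the posterior law of $G_n$ is within $O(n^{-2})$ of $\mu$ in total variation. Under $\mu$, for smooth $f$ with $|f|\lesssim1$,*
$$
\operatorname{Var}f\lesssim n^{-1}\mathbb E|\nabla f|^2,\qquad\mathbb E|G-G_Y|^4\lesssim n^{-2},\tag{8}
$$
$$
\mathbb E|G-\bar G|^2\lesssim\eta,\qquad G_Y-\bar G=-n^{-1}\Delta\nabla\ell(\bar G)+O(\eta),\tag{9}
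$$
$$
\nabla^2\Phi(G_Y)\operatorname{Cov}(G,f)=\mathbb E\nabla f+O\big(\sqrt{\operatorname{Var}f}+e^{-cn}\big).\tag{10}
$$
*The bound on $|f|$ is needed only for (10).*

*Proof.* We have $\ell\ge0$ everywhere and $\ell\lesssim N$ on $U$. The exceptional measure in Proposition 2 thus has posterior mass at most $e^{-cn+O(N)}$, which is exponentially small for small $\varepsilon$. The relative error in (7) is preserved by reweighting. This proves the first claim.

For small $U$ and $\varepsilon$, we have $\nabla^2\Phi\succeq cn$ and $|\nabla^3\Phi|\lesssim n$ on $U$. The first bound in (8) is then the Brascamp–Lieb inequality [12]. Applying it to the coordinates of $G$, and then to $|G-G_Y|^2$, gives the second.

The density of $\mu$ on $\partial U$ is at most $n^{d/2}e^{-cn+O(N)}$. Integration by parts therefore gives
$$
\mathbb E[f\nabla\Phi]=\mathbb E\nabla f+O(e^{-cn}).\tag{11}
$$
In particular $\mathbb E\langle\nabla\Phi,G-\bar G\rangle\lesssim1$. Convexity gives
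$$
\langle\nabla\Phi,G-\bar G\rangle\ge cn|G-\bar G|^2-O(N)|G-\bar G|,
$$
and the first bound in (9) follows. For the second, take $f=1$ in (11) and use
$$
\nabla\Phi(G)=\nabla\ell(\bar G)+n\Delta^{-1}(G-\bar G)+O\big(1+N|G-\bar G|+n|G-\bar G|^2\big).
$$
Finally, apply (11) to $f-\mathbb Ef$ and expand $\nabla\Phi$ to first order at $G_Y$. The remainder is $O(n|G-G_Y|^2)$, which is bounded in $L^2$ by (8). Cauchy–Schwarz gives (10). ∎

### 3.4 Predictive distribution

Expand $Q$ at $\bar G$ and use (4) and (9). For $N\le\varepsilon n$, uniformly in $\Omega$,
$$
\Pi(\Omega)-\Pi_{\rm GP}(\Omega)=-\frac1n\big\langle\nabla Q(\bar G),\Delta\nabla\ell(\bar G)\big\rangle+O\Big(\frac Nn+\frac{N^3}{n^2}\Big).\tag{12}
$$

All lower bounds will use one statistic. Let $Z=\langle Y,Y^*_p\rangle/|Y|$, where $Y^*_p$ consists of the first $p$ columns of $Y^*$. Under $\Pi_G$ it is Gaussian, with variance in $[\kappa,2\kappa]$ and mean
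$$
z(G)=|Y|-\kappa\operatorname{tr}(YRY^{\mathsf T})/|Y| .\tag{13}
$$
The first two derivatives of $z$ are $O(\sqrt N)$. For any $G_0$, the event $\Omega=\{Z>z(G_0)\}$ has
$$
\nabla Q(G_0)=\frac{\nabla z(G_0)}{\sqrt{2\pi\operatorname{Var}_{\Pi_{G_0}}Z}} .\tag{14}
$$

For a symmetric $p\times p$ matrix $S$, let $S^\sharp\in V$ be the gradient of $G\mapsto\operatorname{tr}(SK_p)$. Given a nonzero $S\succeq0$ and $p\le n_{\rm out}\le t$, choose labels with $Y^{\mathsf T}Y=t\bar R^{-1}S\bar R^{-1}$. Their load is of order $t$, and
$$
\nabla\ell(\bar G)=-\frac t2S^\sharp+O(n_{\rm out}),\qquad\nabla z(\bar G)=\frac{\kappa t}{|Y|}S^\sharp,\qquad|Y|\asymp\sqrt t .\tag{15}
$$
Below we take $n_{\rm out}=p$. The arguments work equally well when $n_{\rm out}$ is a small multiple of $t$, in which case the labels have bounded mean square.

## 4 Comparison of RNNs and DNNs

The quadratic form $\Delta^{\rm out}(S)=\langle S^\sharp,\Delta S^\sharp\rangle$ describes the limiting fluctuations of the kernel on the training inputs. We call the model *symmetric* if $\phi$ is odd and $B^{(a,b)}=0$ for $a\ne b$. The second condition holds when inputs enter at the first step only and biases are absent or redrawn. This is the case in which [5] found that mean-field correlations across time vanish.

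**Theorem 4.** *In the setting of Section 2 there are constants $\varepsilon>0$ and $N_0$ with the following properties.*

**(a)** *For all $N\ge1$, $\delta_n(N)\lesssim N^{3/2}/n$.*

**(b)** *If $\Delta^{\rm out}_{\rm RNN}\ne\Delta^{\rm out}_{\rm DNN}$, then*
$$
\delta_n(N)\asymp\min\{1,N^{3/2}/n\}\qquad(N\ge N_0),
$$
*and $\delta_n(N)\to1$ when $N/n^{2/3}\to\infty$. The hypothesis holds if $B_{11}^{(0,0)}>0$ and either*

- *$\phi$ is the ReLU, $A\ge2$ and all $B_{11}^{(a,b)}\ge0$; or*
- *$\phi$ is odd and strictly increasing, and $B_{11}^{(a,b)}\ne0$ for some $a\ne b$.*

**(c)** *If the model is symmetric, then*
$$
\delta_n(N)\lesssim N^{3/2}/n^2\qquad(1\le N\le\varepsilon n).
$$

**(d)** *Suppose the model is symmetric, $\phi$ is strictly increasing, $A\ge2$ and $B_{11}^{(0,0)}>0$. Then*
$$
\delta_n(N)\asymp N^{3/2}/n^2\qquad(N_0\le N\le\varepsilon n).
$$
*The worst-case distance of either predictive distribution from $\Pi_{\rm GP}$ satisfies the two conclusions of (b).*

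**(e)** *If, in addition to the hypotheses of (d), $\phi$ is concave on $[0,\infty)$, then $\delta_n(c_1n)\to1$ for some constant $c_1$.*

Parts (d) and (e) cover erf, tanh and the identity.

### 4.1 General activation functions

*Proof of (a).* The bound is trivial for $N\ge n^{2/3}$. For smaller $N$, (4) and (12) place both predictive distributions within $O(N^{3/2}/n)$ of $\Pi_{\rm GP}$. ∎

*Proof of (b).* Two different quadratic forms differ at some positive definite $S$. Use the labels (15) for this $S$, and $\Omega=\{Z>z(\bar G)\}$. By (12) and (14), for large $t\le cn$,
$$
|\Pi_{\rm RNN}(\Omega)-\Pi_{\rm DNN}(\Omega)|\ge c\,t^{3/2}/n-O(t/n+t^3/n^2).
$$
The first term dominates when $t$ lies between a large constant and a small multiple of $n^{2/3}$. Monotonicity of $\delta_n$ gives the lower bound for all $N\ge N_0$.

Now let $n^{2/3}\ll t\ll n$, and replace each posterior by its approximation $\mu$. By (9) and (15), the two means of $Z$ differ by at least $ct^{3/2}/n-O(\sqrt t\,\eta)$, which diverges. By (8), both variances are at most $2\kappa+O(t/n)$. Chebyshev's inequality shows that the distance tends to one. Monotonicity extends this to all $N\gg n^{2/3}$.

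It remains to check the two examples. Consider the first input and omit its index. By induction, $\bar C^{(a,a)}>0$ for all $a$. With $h\sim\mathcal N(0,v)$ and $v=\bar C^{(a,a)}$, define
$$
F_a=g^2\,\partial_v\mathbb E\,\phi(h)^2=\frac{g^2}{v}\,\mathbb E[h\phi(h)\phi'(h)]>0,\qquad\pi_a=\prod_{k=a+1}^AF_k .
$$
For $X\in V$ we have $(LX)^{(0,0)}=0$ and $(LX)^{(a,a)}=F_aX^{(a-1,a-1)}$. Therefore
$$
\big((1-L)^{-1}X\big)^{(A,A)}=\sum_{a=0}^A\pi_aX^{(a,a)}.\tag{16}
$$
For $S_1=\operatorname{diag}(1,0,\dots,0)$ this yields the fluctuation formula of [5],
$$
\Delta^{\rm out}(S_1)=g_{\rm out}^4\sum_{a,b}\pi_a\pi_b\operatorname{Cov}\big(\phi(h^{(a)})^2,\phi(h^{(b)})^2\big),\qquad h\sim\mathcal N(0,\bar C).\tag{17}
$$
The terms with $a=b$ agree for the two architectures. The others vanish for the DNN.

Let $(h,h')$ be standard Gaussians with correlation $r\in(0,1)$ and joint density $p_r$. Plackett's identity [13] states that $\partial_r\mathbb P(h>s,h'>s')=p_r(s,s')$. For $s,s'>0$ it also gives
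$$
\partial_r\mathbb P(|h|>s,|h'|>s')=2\,[p_r(s,s')-p_{-r}(s,s')]>0 .
$$

For the ReLU, $\phi^2$ is a positive mixture of indicators of $\{h>s\}$, and all $\bar C^{(a,b)}$ are nonnegative. Every covariance in (17) is thus nonnegative. One of the off-diagonal ones is positive, because in the RNN $\bar C^{(1,2)}\ge g^2\,\mathbb E\,\phi(h^{(0)})\phi(h^{(1)})>0$.

For odd, strictly increasing $\phi$, the function $\phi^2$ is a positive mixture of indicators of $\{|h|>s\}$. Every covariance is nonnegative, and it is positive when $\bar C^{(a,b)}\ne0$. If $\bar C$ were diagonal in the RNN, oddness would make $\bar G$ diagonal, and hence $B$ as well. This is excluded by assumption. ∎

### 4.2 Cancellation in the symmetric case

In a symmetric model the mean-field solution of the DNN also solves the equation of the RNN. The architectures therefore share $\bar G$ and $\bar C$.

The sign changes $h^{(a)}\mapsto\pm h^{(a)}$ preserve $\mathcal N(0,\bar C)$, so their action on overlaps preserves $\mathcal A_{\rm RNN}$. Averaging over them projects onto the diagonal blocks. Consequently
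$$
\mathcal A_{\rm RNN}=\mathcal A_{\rm DNN}+V_{\rm off},
$$
where $V_{\rm off}$ is a space of matrices with zero diagonal blocks. We write $G=D+O$ accordingly. Both $\ell$ and $\Pi_G$ depend only on $D$, so it suffices to compare the two laws of $D$. In this subsection $V$, $L$, $\Sigma$, $\Delta$ and $\mu$ refer to the DNN.

**Lemma 5.** *In a symmetric model, after discarding measures of mass $O(e^{-cn})$, both laws of $D$ have densities on a small ball around $\bar G$. The ratio of the RNN density to the DNN density is*
$$
\exp\big[\rho(D)+\rho_1(D)/n\big]\big(1+O(n^{-2})\big),\tag{18}
$$
*where $\rho$ and $\rho_1$ are smooth, and*
$$
\rho(\bar G)=0,\qquad\nabla\rho(\bar G)=0 .
$$
*Put $\Xi=\Delta\,\nabla^2\rho(\bar G)\,\Delta$. Under the hypotheses of Theorem 4(d), $\langle S_1^\sharp,\Xi S_1^\sharp\rangle>0$.*

*Proof.* **The exponents agree.** Fix $D$ near $\bar G$, and let $\theta=\theta(D)$ be the maximizer for the DNN. Tilt $\mathcal N(0,C(D))$ by $e^{\langle\theta,T\rangle}$. Under the tilted law the layers $h^{(a)}$ are independent, and each is invariant under a change of sign. The off-diagonal blocks of $T$ have mean zero. Hence $\theta$ is also the maximizer for the RNN, and
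$$
I_{\rm RNN}(D)=I_{\rm DNN}(D).
$$

At $O=0$, the derivative in direction $O$ of the log-density of $\mathcal N(0,C(D+O))$ on its fixed support is
$$
s_O(h)=\tfrac12\,h^{\mathsf T}C(D)^+\dot C\,C(D)^+h,\qquad\dot C=C(D+O)-C(D).
$$
Here $C(D)^+$ is the pseudo-inverse. It is block diagonal, so the trace term vanishes. The block $O^{(a,b)}$ contributes a term that is bilinear in $h^{(a+1)}$ and $h^{(b+1)}$. Thus $s_O$ has tilted mean zero, and $\nabla_OI_{\rm RNN}(D)=0$.

Choose the neighbourhood in Proposition 2 to be a product of small balls in $D$ and $O$. On it, $O\mapsto I_{\rm RNN}(D+O)$ is uniformly convex, with its minimum at zero. Integrating (7) over $O$ by Laplace's method, with one correction term, gives (18).

**The prefactors agree to first order.** Let $\theta'\in V_{\rm off}$ be conjugate to $O$. Consider the second derivatives of $\mathcal W_{\rm RNN}(\theta+\theta'|D+O)$ at $\theta'=O=0$:
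$$
\Sigma'=\partial_{\theta'}^2\mathcal W,\qquad L'=\partial_{\theta'}\partial_O\mathcal W,\qquad H=\partial_O^2\mathcal W .
$$
They are smooth functions of $D$. By parity, the mixed derivatives of $\theta$ with $\theta'$ or with $O$ vanish. Eliminating the conjugate variables gives
$$
\nabla_O^2I_{\rm RNN}(D)=(1-L')^{\mathsf T}\Sigma'^{-1}(1-L')-H .
$$
The tilted covariance of $T$ for the RNN is the direct sum of that for the DNN and $\Sigma'$. The formula for $\zeta$ and the Laplace integral therefore yield
$$
e^{-2\rho(D)}=\det\Sigma'\,\det\nabla_O^2I_{\rm RNN}(D).
$$

Now $L'O$ is the tilted covariance of $T$ and $s_O$. By parity, the block $O^{(a,b)}$ contributes only to the block $(a+1,b+1)$ and its transpose. Hence $L'$ is nilpotent for every $D$, and $\det(1-L')=1$. We obtain
$$
\rho(D)=-\tfrac12\log\det(1-\Delta'H),\qquad\Delta'=(1-L')^{-1}\Sigma'(1-L')^{-\mathsf T}\succ0 .\tag{19}
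$$

To estimate $H$, expand in the block-diagonal variable $\theta$:
$$
\mathcal W(\theta|D+O)=\langle\theta,\Psi(D+O)\rangle+\tfrac12\operatorname{Var}_{C(D+O)}\langle\theta,T\rangle+O(|\theta|^3).
$$
By smoothness the expansion may be differentiated in $O$. The linear term does not depend on $O$, because the diagonal blocks of $\Psi$ do not. Thus
$$
H=\tfrac12\,\partial_O^2\operatorname{Var}_{C(D+O)}\langle\theta,T\rangle\big|_{O=0}+O(|\theta|^3).\tag{20}
$$
By (6) this is $O(|D-\bar G|^2)$, and by (19) so is $\rho$.

**The second order does not vanish.** Take $D=\bar G+\tau g_{\rm out}^{-2}\Delta S_1^\sharp$. By (6) and (16), to first order in $\tau$ and up to a constant,
$$
\langle\theta,T\rangle=\tau\sum_a\pi_a\,\phi(h_1^{(a)})^2 .
$$
For $1\le a<b$, the Hermite expansion of the even function $\phi^2$ gives
$$
\operatorname{Cov}_{C(\bar G+O)}\big(\phi(h_1^{(a)})^2,\phi(h_1^{(b)})^2\big)=2F_aF_b\big(O_{11}^{(a-1,b-1)}\big)^2
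$$
up to terms of fourth order. The covariance is zero for $a=0$. Since $\pi_aF_a=\pi_{a-1}$, (20) becomes $H=\tau^2H_0+O(\tau^3)$, where
$$
\langle O,H_0O\rangle=4\sum_{0\le a<b\le A-1}\pi_a\pi_b\big(O_{11}^{(a,b)}\big)^2 .
$$
This form is positive semidefinite. It is nonzero on $V_{\rm off}$, because $A\ge2$ and $T_{11}^{(0,1)}$ is not constant. Hence $\rho(D)=\frac12\tau^2\operatorname{tr}(\Delta'(\bar G)H_0)+O(\tau^3)$ has a positive leading coefficient. ∎

*Proof of Theorem 4(c).* Put $f=e^{\rho+\rho_1/n}$. As in Lemma 3, reweighting by $e^{-\ell}$ keeps the exceptional measures exponentially small when $N\le\varepsilon n$. Thus
$$
\Pi_{\rm RNN}(\Omega)-\Pi_{\rm DNN}(\Omega)=\frac{\operatorname{Cov}_\mu(Q,f)}{\mathbb E_\mu f}+O(n^{-2}).\tag{21}
$$
Lemma 5 gives
$$
\nabla f=\nabla^2\rho(\bar G)(D-\bar G)+O(|D-\bar G|^2+1/n).
$$
By (8) and (9),
$$
\mathbb Ef=1+O(\eta),\qquad\operatorname{Var}f\lesssim\eta/n\le\eta^2,\qquad\mathbb E\nabla f=-n^{-1}\nabla^2\rho(\bar G)\Delta\nabla\ell(\bar G)+O(\eta).
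$$
Also $|G_Y-\bar G|\lesssim N/n$, so $\nabla^2\Phi(G_Y)=n\Delta^{-1}+O(N)$. Equation (10) now gives
$$
\operatorname{Cov}(D,f)=-n^{-2}\,\Xi\nabla\ell(\bar G)+O(\eta/n).
$$

Expand $Q$ to first order at $G_Y$. By (4) and (8), the remainder has $L^2$ norm $O(N/n)$. It contributes $O\big((N/n)\sqrt{\eta/n}\big)$ to the covariance in (21). Write $\eta=\omega^2N/n$, where $\omega^2=1/N+N/n\le2$. Collecting the errors,
$$
\Pi_{\rm RNN}(\Omega)-\Pi_{\rm DNN}(\Omega)=-\frac1{n^2}\big\langle\nabla Q(G_Y),\Xi\nabla\ell(\bar G)\big\rangle+O\Big(\omega\,\frac{N^{3/2}}{n^2}\Big).\tag{22}
$$
By (4), the right side is $O(N^{3/2}/n^2)$, uniformly in $\Omega$. ∎

The same argument shows that the ratio of the two evidences is $\mathbb E_\mu f+O(n^{-2})$. It is bounded above and below for $N\le\varepsilon n$.

*Proof of Theorem 4(d).* Use the labels (15) with $S=S_1$, and $\Omega=\{Z>z(G_Y)\}$. We have $\nabla z(G_Y)=\nabla z(\bar G)+O(t^{3/2}/n)$. By (14), (15) and Lemma 5, the right side of (22) is at least $(c-O(\omega))\,t^{3/2}/n^2$. The error is negligible when $t$ lies between a large constant and a small multiple of $n$. Monotonicity gives the stated range.

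Finally, $\Delta^{\rm out}(S_1)>0$ by (17). The proof of (b) therefore applies with one network replaced by the Gaussian process, for which $\Delta=0$. ∎

### 4.3 Separation at large load

The two rate functions of $D$ agree near $\bar G$. We now show that sufficiently large labels lead to a region where correlations across time lower the cost for the RNN.

**Lemma 6.** *Assume the hypotheses of Theorem 4(e) and $P=p=1$. For all sufficiently large $s$,*
$$
\min_G\Big[I_{\rm RNN}(G)+\frac s{2(K+\kappa)}\Big]<\min_G\Big[I_{\rm DNN}(G)+\frac s{2(K+\kappa)}\Big].
$$

*Proof.* **The minimizer for the DNN.** Write $G=\operatorname{diag}(q_0,\dots,q_A)$ and $v_a=C(G)^{(a,a)}$. Then
$$
I_{\rm DNN}(G)=\sum_aj(q_a|v_a),\qquad j(q|v)=\sup_\lambda\Big[\lambda q-\log\mathbb E_{\mathcal N(0,v)}e^{\lambda\phi^2}\Big].
$$
By concavity, $\phi(x)/x$ decreases to a limit $c_\infty\ge0$ as $x\to\infty$. For $v>0$, the expectation is therefore finite exactly on the open set $2\lambda vc_\infty^2<1$. On this set the tilted mean of $\phi^2$ increases through the whole interval $(0,\sup\phi^2)$. For $q$ in this interval the maximizer $\lambda$ is unique and $j$ is smooth. For other $q$ we have $j=\infty$, since the law of $\phi^2$ has no atoms.

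A minimizer exists because the rate function is good. As $v_0>0$, induction shows that all its $q_a$ lie in the open interval, so it is a critical point. Let $\lambda_a$ be the corresponding maximizers, and put
$$
\mu_a\propto e^{\lambda_a\phi^2}\mathcal N(0,v_a),\qquad e_a=\frac{\mathbb E_{\mu_a}h^2}{v_a},\qquad t_a=2\lambda_aq_a .
$$
Since $\partial_qj=\lambda$ and $\partial_vj=-(e-1)/(2v)$, stationarity reads
$$
\lambda_a=\frac{g^2(e_{a+1}-1)}{2v_{a+1}}\quad(a<A),\qquad\lambda_A=\frac{s\,g_{\rm out}^2}{2(K+\kappa)^2}.\tag{23}
$$
Integration by parts gives $e_a-1=2\lambda_a\mathbb E_{\mu_a}[h\phi\phi']$, and concavity gives $0\le h\phi\phi'\le\phi^2$. Backward induction shows that all $\lambda_a\ge0$. Hence $e_a-1\le t_a$. Using $v_{a+1}\ge g^2q_a$ in (23), we find
$$
t_a\le e_{a+1}-1\le t_{a+1}.\tag{24}
$$

**For large $s$ we have $t_0>1$.** Suppose $t_0\le1$, so that $e_0\le2$. We show inductively that $e_a$, $v_a$ and $1/v_a$ are bounded independently of $s$.

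If this holds at layer $a$, Markov's inequality gives a fixed $x>0$ with $\mu_a([-x,x])\ge\frac12$. Then
$$
2\ge\frac{\mu_a([x+1,x+2])}{\mu_a([-x,x])}\ge c\,\exp\big[\lambda_a\big(\phi(x+1)^2-\phi(x)^2\big)\big],
$$
so $\lambda_a$ is bounded. Next, $q_a\le\operatorname{Lip}(\phi)^2e_av_a$. Since $\lambda_a\ge0$, $q_a$ is at least the untilted mean of $\phi^2$. Thus $v_{a+1}$ is bounded above and away from zero, and (23) bounds $e_{a+1}$.

At $a=A$ we find that $\lambda_A$ and $q_A$ are both bounded. This contradicts the last equation of (23) for large $s$. Hence $t_0>1$, and (24) gives $t_{A-2}t_{A-1}>1$.

**A better candidate for the RNN.** If a probability measure $\nu$ has $\mathbb E_\nu T=G$, the entropy inequality $\mathbb E_\nu\langle\theta,T\rangle\le\mathrm{KL}(\nu\|\mathcal N(0,C(G)))+\mathcal W(\theta|G)$ gives
$$
I_{\rm RNN}(G)\le\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,C(G))\big).\tag{25}
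$$
Let $\nu_0=\bigotimes_a\mu_a$, and write $h_a$ for $h^{(a)}$. For small $\tau$ put
$$
\nu_\tau=\big[1+\tau f_1(h_{A-2},h_{A-1})+\tau f_2(h_{A-1},h_A)\big]\,\nu_0,
$$
where $f_1$ and $f_2$ are bounded and odd in each argument. The one-dimensional marginals are unchanged, and so is $K$.

Let $G_\tau=\mathbb E_{\nu_\tau}T$. Below, $\mathbb E$ refers to $\nu_0$, and $\hat h_a=h_a/\sqrt{v_a}$. The only off-diagonal entries of $C(G_\tau)$ join the times $A-1$ and $A$. Their correlation coefficient is $\tau r$, where
$$
r=\frac{g^2\,\mathbb E[f_1\,\phi(h_{A-2})\phi(h_{A-1})]}{\sqrt{v_{A-1}v_A}} .
$$
The relative entropy in (25) is the sum of three terms: $\mathrm{KL}(\nu_\tau\|\nu_0)$; the sum $\sum_a\mathrm{KL}(\mu_a\|\mathcal N(0,v_a))=I_{\rm DNN}(G_0)$; and the mean log-ratio of the two Gaussian densities,
$$
\frac12\log(1-\tau^2r^2)+\frac{e_{A-1}+e_A-2\tau^2r\,\mathbb E[f_2\hat h_{A-1}\hat h_A]}{2(1-\tau^2r^2)}-\frac{e_{A-1}+e_A}2 .
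$$
Since $\mathbb Ef_1f_2=0$, the total is $I_{\rm DNN}(G_0)+\frac12\tau^2\mathcal Q+O(\tau^3)$, with
$$
\mathcal Q=\mathbb Ef_1^2+\mathbb Ef_2^2+r^2(e_{A-1}+e_A-1)-2r\,\mathbb E[f_2\hat h_{A-1}\hat h_A].
$$
This expression is continuous in $f_1,f_2\in L^2(\nu_0)$. Evaluate it at
$$
f_1=\frac{\phi(h_{A-2})\phi(h_{A-1})}{q_{A-2}q_{A-1}},\qquad f_2=r\,\hat h_{A-1}\hat h_A .
$$
Then $r^2=g^4/(v_{A-1}v_A)$, and (23) gives
$$
\mathcal Q=\frac1{q_{A-2}q_{A-1}}-r^2(e_{A-1}-1)(e_A-1)=\frac{1-t_{A-2}t_{A-1}}{q_{A-2}q_{A-1}}<0 .
$$
Symmetric truncation of $f_1$ and $f_2$ at a high level keeps $\mathcal Q$ negative. A small $\tau\ne0$ then gives the strict inequality. ∎

*Proof of Theorem 4(e).* For $\gamma,s\ge0$ and $y\in\mathbb R^p$, define
$$
\mathcal F(\gamma,s;y)=\min_G\Big[I(G)+\frac\gamma2\log\det(1+K_p/\kappa)+\frac s2\,y^{\mathsf T}Ry\Big].\tag{26}
$$
Take $n_{\rm out}=\max\{1,\lfloor\gamma n\rfloor\}$, and let every row of $Y$ be $\sqrt{sn/n_{\rm out}}\;y^{\mathsf T}$. The load is $O(n)$. The functions $\ell/n$ are nonnegative and converge locally uniformly to the last two terms in (26). By Proposition 1 and Varadhan's lemma [14, Section 4.3], the evidence is $e^{-n\mathcal F+o(n)}$, and the posterior concentrates on the minimizers.

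The minimum of $y^{\mathsf T}Ry$ over $y_2,\dots,y_p$ is $y_1^2/(K_{11}+\kappa)$. By the contraction principle, the infimum of $\mathcal F(0,1;y)$ over these coordinates is the single-input minimum of Lemma 6 with $s=y_1^2$. There is thus a vector $y\ne0$ with
$$
\mathcal F_{\rm RNN}(\gamma,1;y)<\mathcal F_{\rm DNN}(\gamma,1;y)
$$
at $\gamma=0$. The inequality persists for small $\gamma>0$, since $\mathcal F$ is nondecreasing and upper semicontinuous in $\gamma$. Fix any such $\gamma\in[0,\varepsilon/2]$. At $s=0$ the two values of $\mathcal F$ agree, by the bound on the ratio of evidences in Section 4.2.

Both functions of $s$ are concave and Lipschitz. At some $s\in(0,1)$ they are therefore both differentiable, with different derivatives. At this $s$, every minimizer in (26) satisfies $y^{\mathsf T}Ry=2\,\partial_s\mathcal F$. By (13), under the predictive distribution,
$$
\frac Z{\sqrt n}\longrightarrow\sqrt s\,\Big(|y|-\frac{2\kappa\,\partial_s\mathcal F}{|y|}\Big)\qquad\text{in probability}.
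$$
The limits differ for the two architectures, so the total variation distance tends to one. ∎

The choice $\gamma=0$ gives one output with labels of size $\sqrt n$, the scaling of [11]. The choice $\gamma>0$ gives bounded labels and a number of outputs proportional to $n$.

## 5 Discussion

We have bounded the distance between the Bayesian predictions of RNNs and DNNs from above for every Lipschitz activation, and from below for the activations in Theorem 4(b), (d) and (e). The exponents have a simple interpretation. A load $N$ moves the posterior kernel by about $\Delta N/n$, and the predictions resolve changes of size $N^{-1/2}$. Different fluctuation matrices $\Delta$ thus become fully visible at $N\asymp n^{2/3}$. In the symmetric case the rate functions of the equal-time overlaps agree on a whole neighbourhood of the mean-field solution. Weight sharing enters first through the determinant (19), which is stationary at that solution. Together these facts gain a factor $1/n$.

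The closest earlier works are [5] and [11]. The action, the fluctuation formula (17) and the special role of odd activations come from [5]. The prediction of two phases, and temporal coherence as the mechanism that separates them, are due to Bauer et al. [11]. The contributions here are the matching bounds in total variation, the threshold $n^{2/3}$, the cancellation in Lemma 5, and the proof of separation for nonlinear activations. Theorem 4(b) also limits the picture in [11]. In the examples listed there, no $\varepsilon>0$ exists for which the two predictions merge for all labels of load at most $\varepsilon n$.

The tools have a longer history. Large deviations for randomly coupled dynamics, obtained by freezing the empirical covariance, go back to Ben Arous and Guionnet [15]; see [16, 17] for recurrent networks. For feedforward networks, large deviation principles and their Bayesian consequences are developed in [18–20], and Edgeworth expansions of the output in [21]. Proposition 2 adapts the classical saddle-point density approximation [22] to a self-consistent covariance. The appendix uses Gaussian conditioning [23, 4] and a coupling related to that of Reeves [24]. A reduction to non-degenerate variables also appears in [8]. For linear RNNs, Diaz-Ortiz et al. [25] obtain an exact self-consistent Wishart density, analogous to (28) below.

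Several questions remain. Our constants depend on the depth, the inputs and $\kappa$. We therefore do not cover the noiseless likelihood used in [5], or a number of inputs proportional to $n$, which is studied by field theory in [25]. The lower bounds concern the worst labels and use new observations at the training inputs. Finally, we determine the order of the critical load in the symmetric case, but not its constant.

## 6 Appendix

### 6.1 Proof of Proposition 1

**A common form.** Number the pairs $(a,\alpha)$ with $a<A$ by $j=1,\dots,m$, in order of increasing $a$. For the RNN put $J=\sqrt n\,W/g$ and $v_j=\phi(h_\alpha^{(a)})/\sqrt n$. For the DNN put $J=\sqrt n\,[W^{(1)},\dots,W^{(A)}]/g$, and embed $v_j$ in block $a+1$ of $\mathbb R^{An}$.

In both cases $J$ has independent standard Gaussian entries, and
$$
h_\alpha^{(a+1)}=u_\alpha^{(a+1)}+r_j,\qquad r_j=gJv_j .
$$
The Gram matrix of the $v_j$ is $G_n'$, where the prime denotes restriction to layers below $A$.

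We use the following form of Gaussian conditioning. Suppose $e_1,\dots,e_k$ are orthonormal, and each $e_l$ is a measurable function of $u,Je_1,\dots,Je_{l-1}$. Then
$$
X=[Je_1,\dots,Je_k]\ \text{ is a standard Gaussian matrix, independent of }u.\tag{27}
$$
Indeed, given the past, the restriction of $J$ to the orthogonal complement of the earlier $e_l$ is still standard Gaussian. Whenever a Gram–Schmidt step below degenerates, we choose the new unit vector by a fixed measurable rule.

For a deterministic $k\times m$ matrix $\Lambda$, let $\hat G_n(\Lambda)$ be the overlap matrix computed with $gX\Lambda$ in place of $[r_1,\dots,r_m]$. If $\Lambda^{\mathsf T}\Lambda=G'$, it is the mean of $n$ independent copies of $T(h)$ with $h\sim\mathcal N(0,C(G))$. Since $T$ grows at most quadratically, $\mathcal W(\cdot|G)$ is finite near zero. By Cramér's theorem [14, Corollary 6.1.6], $\hat G_n(\Lambda)$ satisfies a large deviation principle whose rate $I_G$ is the Legendre transform of $\mathcal W(\cdot|G)$. Note that $I_G(G)=I(G)$.

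Let $\mathcal H_t$ be the event that $\|J\|_{\rm op}$ and $|u|$ are at most $t\sqrt n$. For large $t$ its complement has probability at most $e^{-c(t)n}$, with $c(t)\to\infty$. On $\mathcal H_t$ the matrix $G_n$ is bounded. This gives exponential tightness.

**Upper bound.** Apply Gram–Schmidt to $v_1,\dots,v_m$. Then $v_j=\sum_{l\le j}(\Lambda_n)_{lj}e_l$, with $\Lambda_n^{\mathsf T}\Lambda_n=G_n'$ and $G_n=\hat G_n(\Lambda_n)$.

If $G_n$ is close to $G$, then by compactness $\Lambda_n$ is close to the compact set $\{\Lambda:\Lambda^{\mathsf T}\Lambda=G'\}$. On $\mathcal H_t$, the map $\hat G_n$ is Lipschitz on bounded sets, uniformly in $n$. Given $t$ and $\delta'>0$, we can therefore choose $\delta>0$ and a finite net of this set such that
$$
\{|G_n-G|<\delta\}\cap\mathcal H_t\subset\bigcup_{\Lambda\in\text{net}}\{|\hat G_n(\Lambda)-G|\le\delta'\}.
$$
Apply Cramér's theorem, let $t\to\infty$ and $\delta'\to0$, and use lower semicontinuity of $I_G$. This gives
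$$
\lim_{\delta\to0}\limsup_n\frac1n\log\mathbb P(|G_n-G|<\delta)\le-I(G).
$$

**Lower bound.** Suppose $I(G)<\infty$, and choose $t$ with $c(t)>I(G)$. Write $G'=\Lambda^{\mathsf T}\Lambda$, where $\Lambda$ has $k=\operatorname{rank}G'$ rows and is in row echelon form, with positive pivots in columns $j_1<\dots<j_k$.

We construct a comparison trajectory recursively in $j$. Compute $\hat v_j$ from $u,\hat r_1,\dots,\hat r_{j-1}$ as in the network. If $j=j_l$, obtain $e_l$ from $\hat v_j$ by a Gram–Schmidt step. Then set
$$
\hat r_j=g\sum_{l:\,j_l\le j}\Lambda_{lj}Je_l .
$$
Statement (27) applies, and the overlap matrix of this trajectory is $\hat G_n(\Lambda)$.

Suppose $|\hat G_n(\Lambda)-G|<\delta'$. The submatrix of $G'$ on the pivot indices is positive definite. Hence the numbers $e_l\cdot\hat v_j$ are continuous functions of $\hat G_n(\Lambda)$ near $G$, with value $\Lambda_{lj}$ at $G$. Since also $G'_{jj}=\sum_l\Lambda_{lj}^2$,
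$$
\Big|\hat v_j-\sum_l\Lambda_{lj}e_l\Big|=o(1)\qquad\text{as }\delta'\to0,\text{ uniformly in }n.
$$
On $\mathcal H_t$ it follows that $|gJ\hat v_j-\hat r_j|=o(1)\sqrt n$, and therefore
$$
|r_j-\hat r_j|\le gt\operatorname{Lip}(\phi)\max_{i<j}|r_i-\hat r_i|+o(1)\sqrt n .
$$
For any $\delta>0$, induction in $j$ gives $|G_n-G|<\delta$ once $\delta'$ is small. Thus
$$
\mathbb P(|G_n-G|<\delta)\ge\mathbb P(|\hat G_n(\Lambda)-G|<\delta')-e^{-c(t)n}\ge e^{-nI(G)-o(n)} .
$$

Matching bounds on small balls, together with exponential tightness, imply the full principle with a good rate function [14, Theorem 4.1.11 and Lemma 1.2.18]. Finally, $I_G$ vanishes only at $\Psi(G)$. Hence $I(G)=0$ exactly when $G=\bar G$. ∎

### 6.2 Proof of Proposition 2

**Removing linear dependencies.** Write the drive of one neuron as a linear function of a standard Gaussian vector $w_0$. We process the pairs $(a,\alpha)$ with $a<A$ in order. Along the way we select functions $\psi_1,\psi_2,\dots$ and introduce a real variable $r_j$ for each $\psi_j$.

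When a pair is reached, $h_\alpha^{(a)}$ is already a linear function of $w_0$ and the variables introduced so far. There are two cases.

- Suppose that, identically in these variables, $\phi(h_\alpha^{(a)})=\sum_jc_j\psi_j$, where the sum runs over selected functions on which the same weight matrix acts. Then set $h_\alpha^{(a+1)}=u_\alpha^{(a+1)}+\sum_jc_jr_j$.
- Otherwise select $\phi(h_\alpha^{(a)})$ as the next function $\psi_j$, and set $h_\alpha^{(a+1)}=u_\alpha^{(a+1)}+r_j$.

This expresses $h$ as a linear function of $w=(w_0,r_1,r_2,\dots)$, and we regard $T$ as a function of $w$. In the finite network, define the vector $r_j\in\mathbb R^n$ by applying the appropriate weight matrix to the vector of values of $\psi_j$. By linearity, neuron $i$ has trajectory $h(w^i)$, and $G_n=n^{-1}\sum_iT(w^i)$.

Let $\Gamma(G)$ be $g^2$ times the submatrix of $G$ on the selected indices. When $\Gamma(G)\succ0$, let $p_G$ be the density of $\mathcal N(0,1)\otimes\mathcal N(0,\Gamma(G))$ on the space of $w$, the first factor being the law of $w_0$. The linear relations above give linear identities between the entries of $T(w)$. These hold on the affine hull of all values of $T$. For $G$ in this hull, they imply that $h(w)\sim\mathcal N(0,C(G))$ under $p_G$.

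Linearly independent continuous functions have a positive definite Gram matrix under any non-degenerate Gaussian law. We can therefore construct, one $r_j$ at a time, a non-degenerate Gaussian law under which $\operatorname{Cov}(r)=\Gamma(\mathbb ET)$, with $r$ independent of $w_0$. Its mean $\mathbb ET$ solves the mean-field equation, so it equals $\bar G$. Thus $\Gamma(\bar G)\succ0$. By continuity of $T$, the affine hull of all its values is $\mathcal A$, and hence $G_n\in\mathcal A$. If $d=0$ there is nothing more to prove.

**Parts (i) and (ii).** The representation through $p_G$ shows that $C(G)$ has constant range. Together with $|T(w)|\lesssim1+|w|^2$, it shows that $\Psi$ and $\mathcal W$ are smooth. The blocks of $\Psi(G)$ with both indices at most $a$ depend only on blocks of $G$ with both indices at most $a-1$. Hence $L$ is nilpotent.

Since $\Sigma\succ0$, the equation $\mathbb E_{G,\theta}T=x$ has a smooth solution $\theta(G,x)\in V$ for $G,x\in\mathcal A$ near $\bar G$. Here $\mathbb E_{G,\theta}$ refers to the tilted density $p_{G,\theta}\propto e^{\langle\theta,T\rangle}p_G$. In particular every such $x$ is positive semidefinite. To leading order,
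$$
\theta(G,x)=\Sigma^{-1}(x-\Psi(G)),\qquad I_G(x)=\tfrac12\big\langle x-\Psi(G),\Sigma^{-1}(x-\Psi(G))\big\rangle .
$$
Setting $x=G$ proves (6).

**An exact density.** Apply Gram–Schmidt and (27) to the selected vectors only. Then $r_j=g\sum_{l\le j}\Lambda_{lj}Je_l$, with $g^2\Lambda^{\mathsf T}\Lambda=\Gamma(G_n)$. Column $j$ of $\Lambda$ is determined before $r_j$ is revealed. If $\Lambda_{jj}>0$, the conditional density of $r_j$ is $(2\pi g^2\Lambda_{jj}^2)^{-n/2}e^{-|Je_j|^2/2}$. Multiplying these factors shows that, on $\{\Gamma(G_n)\succ0\}$, the variables $(w^1,\dots,w^n)$ have density
$$
\prod_{i=1}^np_{G_n}(w^i).\tag{28}
$$

**A smoothing event.** The law of $T$ may have atoms, as it does for the ReLU. We isolate an absolutely continuous part.

The map $T$ is locally Lipschitz. Its derivative cannot take values in a fixed proper subspace of $V$ almost everywhere, since some $\langle\theta,T\rangle$ with $0\ne\theta\in V$ would then be constant. By induction and Fubini's theorem, the derivative of
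$$
(w^1,\dots,w^d)\longmapsto T(w^1)+\dots+T(w^d)
$$
is onto $V$ on a set of positive measure. By the coarea formula, Lebesgue measure on a bounded part of this set has an absolutely continuous image. Restricting further, we obtain a bounded set $E$ of positive measure whose image measure has a bounded density.

Group the neurons into $k=\lfloor n/d\rfloor$ blocks of size $d$, with a remainder. Let $\mathcal E_n$ be the event that at least two blocks lie in $E$.

**A local limit theorem for independent neurons.** Draw the $w^i$ independently from $p_{G,\theta}$. All estimates in this step are uniform for $(G,\theta)$ near $(\bar G,0)$. On $E$ the density of a block is bounded above and below, so $\mathbb P(\mathcal E_n^c)\lesssim e^{-cn}$.

Let $\chi$ be the characteristic function of $T-\mathbb E_{G,\theta}T$. Write $\chi^d=\chi_1+\chi_2$, where $\chi_1$ is the contribution of $E$. Plancherel's theorem gives $\int|\chi_1|^2\lesssim1$. Up to translation, the measure with transform $\chi_1$ dominates a fixed absolutely continuous measure. For each $\delta>0$, the Riemann–Lebesgue lemma therefore gives $|\chi_1(\xi)|\le\chi_1(0)-c$ for $|\xi|\ge\delta$.

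The centered sum, restricted to $\mathcal E_n$, has Fourier transform
$$
\chi^{\,n-kd}\sum_{j\ge2}\binom kj\chi_1^{\,j}\chi_2^{\,k-j}.
$$
For $|\xi|\ge\delta$ its modulus is at most $k^2|\chi_1|^2(1-c)^{k-2}$, which has an exponentially small integral. For $|\xi|<\delta$ it differs from $\chi^n$ by at most $\mathbb P(\mathcal E_n^c)$. The restricted sum thus has a continuous density. For small $\delta$, its value at zero is
$$
\frac1{(2\pi)^d}\int_{|\xi|<\delta}\chi^n\,d\xi+O(e^{-cn})=\det\big(2\pi n\operatorname{Cov}_{G,\theta}T\big)^{-1/2}\Big(1+\frac{b(G,\theta)}n+O(n^{-2})\Big).
$$
The last equality is the usual expansion of $\log\chi$ after rescaling $\xi$ by $\sqrt n$. The terms of order $n^{-1/2}$ and $n^{-3/2}$ are odd and integrate to zero. The coefficient $b$ is a polynomial in the inverse covariance and the third and fourth cumulants, so it is smooth.

Now undo the tilt with $\theta=\theta(G,x)$. Under $p_G^{\otimes n}$, the law of $G_n$ restricted to $\mathcal E_n$ has density at $x$ equal to
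$$
n^{d/2}e^{-nI_G(x)}\det\big(2\pi\operatorname{Cov}_{G,\theta}T\big)^{-1/2}e^{b(G,\theta)/n}\big(1+O(n^{-2})\big).\tag{29}
$$

**Return to the network.** Let $p'$ be the centered Gaussian density whose covariance is $1+\tau$ times that of $p_{\bar G}$. Under $p'^{\otimes n}$ we have $\mathbb P(\mathcal E_n^c)\lesssim e^{-c_0n}$, with $c_0>0$ independent of $\tau\in(0,1]$. Choose first $\tau$ and then $U$ so small that $p_G\le e^{c_0/2}p'$ for all $G\in U$. By (28), in the network,
$$
\mathbb P(G_n\in U,\ \mathcal E_n^c)\lesssim e^{-c_0n/2}.
$$
By Proposition 1, $\mathbb P(G_n\notin U)$ is also exponentially small. These two events give the exceptional measure.

For the remaining part, fix $n$ and partition $U$ into small cells. When $G_n$ lies in a cell, replace the subscript $G_n$ in (28) by a fixed point $G$ of that cell. The resulting image measure on the cell has density (29). Let the mesh tend to zero. Dominated convergence applies, by the bound on $p_G$. The main term in (29) is jointly continuous in $(G,x)$, and its relative error is uniform. In the limit, the law of $G_n$ on $\{G_n\in U\}\cap\mathcal E_n$ is therefore bounded above and below by $1\pm O(n^{-2})$ times that main term at $G=x$. This is (7). ∎
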